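# Bootstrap likelihood ratio tests for the number and type of regimes in Gaussian and Student's *t* mixture vector autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parametric bootstrap is shown to be consistent for the likelihood ratio statistic that compares two nested Gaussian and Student's $t$ mixture vector autoregressions. The larger model may contain any fixed number of additional regimes, may replace Gaussian regimes by Student's $t$ regimes, and may have arbitrarily small mixing weights. The regime parameters are confined to a compact set, and the true model is an interior point of the null hypothesis with nonsingular information. In this setting the statistic can diverge, and the proof does not use a limiting distribution. The Lévy distance between the bootstrap distribution and the exact null distribution nevertheless vanishes at a polynomial rate. Hence, a bootstrap test that treats values within an arbitrarily small fixed tolerance as ties controls its level asymptotically. It also detects alternatives at the parametric Hellinger rate, up to a logarithmic factor. The consistency theorem includes independent Gaussian mixtures with unequal covariance matrices, and it extends to independent data from other identifiable analytic mixtures under a moment condition.

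## 1 Introduction

Mixture vector autoregressions describe series whose dynamics alternate between several linear regimes. The Gaussian and Student's $t$ mixture vector autoregressive (G-StMVAR) model of Virolainen (2021) builds on Kalliovirta, Meitz, and Saikkonen (2016), Meitz, Preve, and Saikkonen (2023), and Virolainen (2022). Its mixing weights are ratios of the stationary densities of the regimes, so its stationary distribution is explicit. Any conclusion drawn from it depends on how many regimes there are and which of them are Gaussian.

Virolainen (2021, Section 6) leaves both testing problems open and calls the first a major task. They matter in practice. In the Euro area application of that paper, AIC favors two regimes at the chosen lag order, whereas BIC favors one. The difficulty is that a redundant regime is unidentified, the information matrix of the larger model is singular, and a Gaussian regime lies on the boundary of the Student's $t$ family.

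The usual practical response is to simulate the likelihood ratio (LR) statistic from the fitted null model (McLachlan, 1987; Feng and McCulloch, 1996). Justifications of this procedure rest on a limiting distribution. General limit theory is given by Dacunha-Castelle and Gassiat (1999), Liu and Shao (2003), and Ekvall, Hössjer, Bottai, and Albin (2026). Closest to the present model, Meitz and Saikkonen (2021) test one univariate Gaussian regime against two, with the weight parameter bounded away from zero and one. Kasahara and Shimotsu (2018, 2019) derive limits and prove bootstrap validity for tests against one additional component in Markov-switching models and multivariate normal mixtures. They restrict the weights or modify the statistic. Some restriction is unavoidable in this approach, because the LR statistic can diverge (Hartigan, 1985).

This paper proves bootstrap consistency without a limiting distribution. The null model may have any number of regimes of either type, the alternative may be any larger G-StMVAR model of the same order, and the weights are unrestricted. We assume a compact set of regime parameters and a correctly specified null model with an interior true value and nonsingular information. No nonsingularity condition is placed on the alternative. The resulting test counts bootstrap values within a fixed tolerance $\varepsilon>0$ of the observed statistic as ties, and $\varepsilon$ may be arbitrarily small. To our knowledge, consistency in this generality is new even for independent Gaussian mixtures.

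The proof differentiates the distribution of the LR statistic with respect to the true parameter. The restricted and unrestricted estimators satisfy a common set of likelihood equations, however singular the larger model is. These equations cancel the leading term of the derivative. The null distribution therefore changes little over the range of the estimation error.

There are other ways to avoid a limiting distribution. Dufour (2006) maximizes a simulated $p$-value over nuisance parameters, Wasserman, Ramdas, and Balakrishnan (2020) split the likelihood, and Barber and Janson (2022) resample conditionally on a perturbed estimator. Each changes the statistic or its calibration. Chernozhukov, Chetverikov, and Kato (2014) approximate suprema of empirical processes by Gaussian suprema, but here the score of an added regime can have infinite variance. Consistent order selection, as opposed to testing, is studied by Mendes (2026).

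Section 2 presents the model, and Section 3 states the main results. Section 4 applies them to model building, Section 5 treats other mixtures, and Section 6 concludes. Appendix A collects auxiliary results, and Appendix B contains the proofs.

We write $|\cdot|$ for the Euclidean norm, $\delta_\vartheta$ for a unit mass at $\vartheta$, and $T$ for the sample size. A quantity is called *negligible* if it is $O(T^{-k})$ for every $k$. An event is negligible if its probability is.

## 2 The Gaussian and Student's *t* Mixture Vector Autoregressive Model

Let $y_t$ be $d$-dimensional and fix the order $p\ge0$. Put $x_t=(y_{t-1},\dots,y_{t-p})$, $z_t=(y_t,x_t)$, and $n=d(p+1)$.

A regime is a stable linear Gaussian or Student's $t$ vector autoregression. We index it by $\vartheta=(\mu,\Sigma,\tau)$. Here $\mu$ is its mean, $\Sigma$ is the positive definite block Toeplitz covariance matrix of $z_t$, and $\tau=1/\nu\in[0,1/2)$ is the reciprocal of the degrees of freedom. The value $\tau=0$ stands for a Gaussian regime. By the Yule–Walker equations, $(\mu,\Sigma)$ is a smooth reparametrization of the intercept, the autoregression matrices, and the error covariance matrix. Let $\mathcal R$ be the set of all regimes.

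Let $\varphi_\vartheta$ be the $n$-dimensional Gaussian or Student's $t$ density with mean $\mathbf 1_{p+1}\otimes\mu$ and covariance matrix $\Sigma$. Its first $p$ and last $p$ blocks have the same marginal density $\bar\varphi_\vartheta$. A G-StMVAR model is specified by a mixing distribution $G=\sum_m\alpha_m\delta_{\vartheta_m}$. Writing

$$F_G=\sum_m\alpha_m\varphi_{\vartheta_m},\qquad \bar F_G=\sum_m\alpha_m\bar\varphi_{\vartheta_m},$$

the conditional density of $y_t$ given its past is

$$f_G(z_t)=\frac{F_G(z_t)}{\bar F_G(x_t)}=\sum_m\frac{\alpha_m\bar\varphi_{\vartheta_m}(x_t)}{\bar F_G(x_t)}\,\frac{\varphi_{\vartheta_m}(z_t)}{\bar\varphi_{\vartheta_m}(x_t)}.\tag{2.1}$$

The process is ergodic, and $z_t$ has stationary density $F_G$ (Virolainen, 2021, Theorem 1 and its proof). We write $P_G$ for its stationary law. When $p=0$, we set $\bar\varphi_\vartheta=1$, and the observations are independent draws from a finite mixture.

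Fix a compact set $K\subset\mathcal R$ that contains some Gaussian regimes. Let $\mathcal G(M_1,M_2)$ be the set of probability measures on $K$ with at most $M_1+M_2$ atoms, of which at most $M_2$ have $\tau>0$. This is the model with $M_1$ Gaussian and $M_2$ Student's $t$ regimes, with zero weights, coinciding regimes, and infinite degrees of freedom all permitted. It is compact in the weak topology.

## 3 Testing for the Number and Type of Regimes

Consider testing $\mathcal G_0=\mathcal G(M_1,M_2)$ against $\mathcal G_1=\mathcal G(M_1',M_2')$, where

$$M_2\le M_2'\qquad\text{and}\qquad M\equiv M_1+M_2\le M'\equiv M_1'+M_2'.$$

The case $M<M'$ concerns the number of regimes. The case $M=M'$, $M_2<M_2'$ concerns their type. Given $y_{1-p},\dots,y_T$, let $L_T(G)=\sum_{t=1}^T\log f_G(z_t)$, and let $\hat G_i$ be a measurable global maximizer of $L_T$ over $\mathcal G_i$. Define

$$LR_T=2\{L_T(\hat G_1)-L_T(\hat G_0)\},\qquad J_T(v;G)=P_G(LR_T\le v).$$

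The bootstrap distribution is $J_T(\cdot\,;\hat G_0)$.

Collect the null parameters in a vector $\theta$. It consists of the regime parameters, with $\tau_m$ omitted for Gaussian regimes, and of $\log(\alpha_m/\alpha_M)$, $m<M$. We denote the corresponding mixing distribution by $G_\theta$ and abbreviate the subscript $G_\theta$ to $\theta$.

**Assumption 1.** *The data have the stationary law $P_{\theta_0}$, and the following hold.*

*(a) $G_{\theta_0}$ has exactly $M_1$ Gaussian and $M_2$ Student's $t$ regimes. They are distinct, have positive weights, and are interior points of $K$ relative to $\mathcal R$.*

*(b) The information matrix $\mathcal I=E[\nabla_\theta\log f_\theta\,\nabla_\theta\log f_\theta']$ of the null model is positive definite at $\theta_0$.*

Part (b) is among the high-level conditions in Theorem 2 of Virolainen (2021). The following sufficient condition makes it easy to check.

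**Proposition 1.** *Under Assumption 1(a), part (b) holds if the pairs $(\mu_m,(\nu_m-2)\Sigma_m)$ of the Student's $t$ regimes are distinct. In particular, it holds if $M_2\le1$.*

Compactness of $K$ does not ensure that $LR_T$ has a limiting distribution.

**Proposition 2.** *Let Assumption 1 hold. Suppose there are regimes $\vartheta_j$ such that $(1-\alpha)G_{\theta_0}+\alpha\delta_{\vartheta_j}\in\mathcal G_1$ for all $\alpha\in[0,1]$, and the integrals $\int\varphi_{\vartheta_j}^2/F_{\theta_0}$ are finite and tend to infinity. Then $LR_T\to\infty$ in probability.*

For example, this happens when a single Gaussian regime is tested against two regimes and $K$ allows its covariance matrix to be multiplied by any factor in $[1,2]$. It also happens when the smallest true degrees of freedom parameter is $\nu_*>4$ and that of an added regime may range over $[\nu_*/2,\nu_*]$. In such cases every fixed critical value leads to rejection of the true model with probability tending to one. The main theorem covers these cases as well.

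**Theorem 1.** *Under Assumption 1, there is $\gamma>0$ such that, outside a negligible event,*

$$J_T(v-T^{-\gamma};G_{\theta_0})-T^{-\gamma}\;\le\;J_T(v;\hat G_0)\;\le\;J_T(v+T^{-\gamma};G_{\theta_0})+T^{-\gamma}\quad\text{for all }v\in\mathbb R.\tag{3.1}$$

*The same holds if the exact log-likelihood $L_T(G)+\log\bar F_G(x_1)$ is used throughout.*

In other words, the Lévy distance between the two distributions is at most $T^{-\gamma}$. The statistic is neither centered nor scaled, so the bound remains informative when it diverges.

To obtain a test, fix a tolerance $\varepsilon>0$, say $10^{-3}$. Reject at level $a$ if $\hat p_T\le a$, where

$$\hat p_T=1-J_T(LR_T-\varepsilon;\hat G_0).\tag{3.2}$$

The tolerance plays the same role as the infinitesimal uniformity factor of Andrews and Shi (2013). Let $p_T(v)=P_{\theta_0}(LR_T\ge v)$ be the exact but infeasible $p$-value function.

**Corollary 1.** *Let Assumption 1 hold and fix $\varepsilon>0$. Outside a negligible event,*

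$$p_T(LR_T)-T^{-\gamma}\le\hat p_T\le p_T(LR_T-2\varepsilon)+T^{-\gamma}.$$

*Hence $P_{\theta_0}(\hat p_T\le a)\le a+O(T^{-\gamma})$, uniformly in $a$. If, instead of using a tolerance, independent uniform variables on $[0,\varepsilon]$ are added to the observed and bootstrap statistics, the rejection probability is $a+O(T^{-\gamma})$.*

We do not prove the level statement for $\varepsilon=0$. That would require showing that $LR_T$ does not concentrate on intervals of length $T^{-\gamma}$ near the critical value.

To describe power, define the conditional Hellinger distance from the data generating model $G^*$ by

$$\rho(G,G^*)^2=E_{G^*}\Big(\sqrt{f_G(z_t)/f_{G^*}(z_t)}-1\Big)^2.$$

**Theorem 2.** *Let the data have law $P_{G_T}$ with $G_T\in\mathcal G_1$, and put $\rho_T=\inf_{G\in\mathcal G_0}\rho(G,G_T)$.*

*(i) There is a constant $C$, depending only on $d$, $p$, $K$, and $M'$, such that if $T\rho_T^2\ge(\log T)^C$, then $\hat p_T$ is negligible outside a negligible event.*

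*(ii) If $T\rho_T^2\to0$, the power of any test exceeds its size over $\mathcal G_0$ by at most $o(1)$.*

Theorem 2 does not require Assumption 1. Its alternatives include regimes that approach each other as well as regimes whose weights tend to zero.

## 4 Building a G-StMVAR Model

Assumption 1 requires the null hypothesis to specify the types correctly. If a Gaussian regime is fitted as a Student's $t$ regime under the null, a nuisance parameter lies on the boundary, where bootstrap methods can fail (Andrews, 2000). Testing in a suitable order avoids this problem.

Fix $p$ and an upper bound $\bar M$. Arrange the pairs $(M_1,M_2)$ with $1\le M_1+M_2\le\bar M$ by increasing total and, within each total, by increasing $M_2$. Test them in turn against $\mathcal G(0,\bar M)$ with (3.2) at level $a_T$, and select the first pair that is not rejected.

**Corollary 2.** *If Assumption 1 holds with $M\le\bar M$ and $T^{-1}\le a_T<1$, the procedure selects the true pair with probability at least $1-a_T-O(T^{-\gamma})$.*

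Thus, no correction for multiple testing is needed, and the selection is consistent when $a_T\to0$.

## 5 Other Finite Mixtures

For independent observations, the proof uses few properties of the components. Let $K$ now be a compact box in a Euclidean space, and let $\varphi_\vartheta$, $\vartheta\in K$, be positive densities on a countable set or on an open Euclidean set. In the latter case, let them be continuously differentiable jointly in $(z,\vartheta)$. Let $\mathcal G_0$ and $\mathcal G_1$ consist of the mixing distributions on $K$ with at most $M$ and $M'>M$ atoms.

**Theorem 3.** *The bound (3.1) and Corollary 1 hold for independent observations under the following conditions.*

*(i) For each $z$, $\varphi_\vartheta(z)$ is real analytic in $\vartheta$ on a fixed neighborhood of $K$.*

*(ii) On $K$, $\log\varphi_\vartheta(z)$ and its first two derivatives in $\vartheta$ are bounded in absolute value by a function $H(z)\ge1$, and $\sup_{\vartheta\in K}\int e^{cH}\varphi_\vartheta<\infty$ for some $c>0$.*

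*(iii) The true mixture has $M$ distinct interior components, positive weights, and nonsingular information, and no other element of $\mathcal G_1$ has the same density.*

## 6 Conclusion

The parametric bootstrap consistently estimates the null distribution of the LR statistic for the number and type of regimes in the G-StMVAR model. This holds for a compact set of regime parameters and a regular null model, with unrestricted weights and any fixed number of additional regimes. With an arbitrarily small tolerance, it yields an asymptotically valid test and a model building procedure with a controlled error probability.

The level results concern a fixed true parameter. They are not uniform over null models whose own regimes nearly coincide. The exponent $\gamma$ is not computed, and accuracy in small samples is not examined here.

## Appendix A: Auxiliary Results

Throughout the appendices, $T$ is large and $b=\lceil\log^2T\rceil$. The letters $C$ and $c$ denote positive constants, and $\lambda$ denotes a fixed power of $\log T$. All three may change from line to line. The norm $\|\cdot\|$ is the $L^2$ norm under the data generating law, and $W$ is the bounded Lipschitz distance between mixing distributions. Statements involving $\theta_0$ presuppose Assumption 1(a). In the other statements, the constants depend only on $d$, $p$, $K$, and $M'$.

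### A.1 Properties of the densities

Let $Q=(z-\mathbf 1_{p+1}\otimes\mu)'\Sigma^{-1}(z-\mathbf 1_{p+1}\otimes\mu)$. Both types of regime satisfy

$$\log\varphi_\vartheta(z)=c_n(\tau)-\tfrac12\log\det\Sigma-\frac{1+n\tau}{2}\int_0^Q\frac{dq}{1-2\tau+\tau q}.\tag{A.1}$$

The normalizing term $c_n$ is twice continuously differentiable on $[0,1/2)$, as is seen by differentiating the normalizing integral.

The following facts hold uniformly on the convex hull of $K$. The function $\log\varphi_\vartheta$ and its first two derivatives in $\vartheta$ are bounded by $C(1+|z|)^C$, and $e^{-C(1+|z|^2)}\le\varphi_\vartheta\le C$. The same is true of $\bar\varphi_\vartheta$. In each regime, the conditional density of $y_t$ is bounded, $E|z_t|^2\le C$, and $E[|z_t|^2\mid x_t]\le C(1+|x_t|^2)$. In particular, $f_G\le C$.

Splitting at $|z|=R$ gives $P_G(F_G(z_t)\le v)\le CR^{-2}+CR^nv$. Optimizing over $R$, and arguing likewise for $\bar F_G$, we obtain

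$$P_G(F_G(z_t)\le v)+P_G(\bar F_G(x_t)\le v)\le Cv^c,\qquad 0<v<1.\tag{A.2}$$

### A.2 Shifting a mixing distribution

Let $B_m$ be the ball in $\mathcal R$ of radius $2r_0$ around the $m$th true regime. Take $r_0$ so small that the concentric balls of radius $3r_0$ are disjoint, lie in $K$, and, for Student's $t$ regimes, are bounded away from $\tau=0$. Let $\chi_m$ be a smooth function with values in $[0,1]$ that vanishes outside $B_m$ and equals one on the concentric ball of radius $r_0$.

Let $h=(h_1,\dots,h_M,\eta_1,\dots,\eta_{M-1})$ be an increment of $\theta$. For a Gaussian regime, the $\tau$-coordinate of $h_m$ is understood to be zero. Define $G^h$ by moving each atom $\vartheta$ of $G$ to $\vartheta+\sum_m\chi_m(\vartheta)h_m$, multiplying its weight by $\exp\sum_{m<M}\chi_m(\vartheta)\eta_m$, and renormalizing.

For $|h|<r_0$, this operation preserves both $\mathcal G_0$ and $\mathcal G_1$. Also, $(G_\theta)^h=G_{\theta+h}$ for $\theta$ near $\theta_0$. Setting $u_G=\nabla_h\log f_{G^h}|_{h=0}$, we therefore have

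$$u_{G_\theta}=\nabla_\theta\log f_\theta,\qquad \sum_{t=1}^Tu_{\hat G_i}(z_t)=0,\quad i=0,1.\tag{A.3}$$

The second equation holds for every global maximizer.

Explicitly, let $\sigma_\vartheta$ be the vector whose entries are the relevant coordinates of $\chi_m(\vartheta)\nabla_\vartheta\log\varphi_\vartheta$ and the numbers $\chi_m(\vartheta)$, $m<M$. Define $\bar\sigma_\vartheta$ in the same way from $\bar\varphi_\vartheta$. Then

$$u_G=\frac{\int\sigma_\vartheta\varphi_\vartheta\,dG}{F_G}-\frac{\int\bar\sigma_\vartheta\bar\varphi_\vartheta\,dG}{\bar F_G}.\tag{A.4}$$

Put $H(z)=1+|z|^2$ if $M_2=0$, and $H(z)=\log(e+|z|^2)$ otherwise. Let $\mathcal U$ be the set of $G\in\mathcal G_1$ that give each $B_m$ at least half of its true weight.

**Lemma A.1.** *If $r_0$ is small enough, then for $G,G'\in\mathcal U$ and $z=(y,x)$:*

*(a) $|\log F_G|+|\log\bar F_G|+|u_G|\le CH(z)$;*

*(b) $\int|u_G(y,x)|^3f_G(y,x)\,dy\le CH(x)^3$;*

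*(c) $|u_G-u_{G'}|+|\log\bar F_G-\log\bar F_{G'}|\le W(G,G')\,e^{CH(z)}$.*

*For $\theta$ near $\theta_0$, we also have $E_\theta e^{cH(z_t)}\le C$, and the $k$th derivatives of $\log F_\theta$ and $\log\bar F_\theta$ are bounded by $CH^k$ for $k=1,2$.*

*Proof.* Suppose first that $M_2=0$. No derivative in $\tau$ occurs in $\sigma_\vartheta$, so (A.1) gives $|\sigma_\vartheta|\le CH(z)$ and $|\bar\sigma_\vartheta|\le CH(x)$. This and Section A.1 prove (a). Take $r_0$ so that $\nu\ge8$ on every $B_m$. By Jensen's inequality, the first term of (A.4) contributes to (b) at most a constant times $\sup_\vartheta E_\vartheta[|\sigma_\vartheta|^3\mid x]$. This is at most $CH(x)^3$, because $\sigma_\vartheta=0$ outside the balls. The second term is bounded by $CH(x)$.

Suppose next that $M_2>0$, and let $\nu^*$ be the supremum of $\nu$ over the balls around Student's $t$ regimes. Then $F_G\ge c(1+|z|)^{-\nu^*-n}$ on $\mathcal U$, and $|\sigma_\vartheta|\le CH$ on these balls. Take $r_0$ so that $\nu\ge\nu^*+8$ on the balls around Gaussian regimes. There, Bernoulli's inequality gives $\varphi_\vartheta\le C(1+|z|)^{-\nu^*-8-n}$, while $|\sigma_\vartheta|\le C(1+|z|^2)$. Hence $|\sigma_\vartheta|\varphi_\vartheta/F_G\le C$. The barred quantities are treated identically, which proves (a). Part (b) follows from (a), since the conditional second moment bound implies $E_G[H(z_t)^3\mid x_t]\le CH(x_t)^3$.

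For (c), the numerators and denominators in (A.4) are integrals of functions of $\vartheta$ with bounded Lipschitz norm at most $e^{CH}$, and the denominators are at least $e^{-CH}$. The exponential moment follows from Gaussian tails if $M_2=0$, and from $E|z_t|^2\le C$ otherwise. The derivative bounds follow as in (a). ∎

### A.3 Dependence and concentration

The proof of the next lemma adapts the decomposition idea of Madras and Randall (2002) to a chain that need not be reversible.

**Lemma A.2.** *The following hold under $P_G$, uniformly in $G\in\mathcal G_1$.*

*(a) The absolute regularity coefficients of $(y_t)$ satisfy $\beta(k)\le Ce^{-ck}$.*

*(b) Let $r(z_t)$ be square integrable, and suppose that $E[r\mid x_t]=\bar r(x_t)$ and $E[r\mid x_{t+1}]=\bar r(x_{t+1})$ with the same function $\bar r$. Then $\operatorname{Var}r\le C\|r-\bar r(x_t)\|^2$.*

*Proof.* Assume $p\ge1$, as the case $p=0$ is trivial. We first show that there is $w<1$ such that every complex function $g$ with mean zero and $\|g\|=1$ satisfies

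$$\big|E\,g(x_{t+1})\overline{g(x_t)}\big|\le w.\tag{A.5}$$

Consider a single Gaussian regime, with transition operator $P$ acting on functions of mean zero. The norm of $P^k$ is the largest canonical correlation between $x_t$ and $x_{t+k}$ (Kolmogorov and Rozanov, 1960). It is continuous in $\Sigma$, is unchanged by rescaling $\Sigma$, and decreases to zero as $k\to\infty$. By compactness, one $k$ makes it at most $1/2$ for all $\Sigma$ occurring in $K$.

If $|\langle Pg,g\rangle|=1-\delta$, then $\|Pg-\zeta g\|^2\le2\delta$ for some $\zeta$ of modulus one. It follows that $\|P^kg\|\ge1-k\sqrt{2\delta}$. So (A.5) holds for these regimes with $w_0=1-1/(8k^2)$.

For general $G$, generate $z_t$ in three steps. Draw $\vartheta$ from $G$. Draw $V=\log((\nu-2)/\chi^2_\nu)$, with $V=0$ for a Gaussian regime. Then draw $z_t$ from the Gaussian distribution with mean $\mathbf 1_{p+1}\otimes\mu$ and covariance matrix $e^V\Sigma$. With $v=E\operatorname{Var}(g\mid\vartheta,V)$, the left side of (A.5) is at most $1-v+w_0v$. It remains to bound $v$ from below, and we may take $g$ bounded.

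The Cauchy–Schwarz inequality gives

$$|\partial_VE[g\mid\vartheta,V]|^2\le\tfrac{dp}{2}\operatorname{Var}(g\mid\vartheta,V).$$

Given $\vartheta$, the variable $V$ is log-concave with variance at most $\pi^2/6$. A log-concave law on the line has Poincaré constant at most twelve times its variance (Bobkov, 1999). Hence $E\operatorname{Var}(g\mid\vartheta)\le Cv$. Moreover, $\bar\varphi_\vartheta\ge c$ on the unit ball. Thus $E[g\mid\vartheta]$ differs from the average of $g$ over that ball by at most $C\operatorname{Var}(g\mid\vartheta)^{1/2}$. Together, these bounds give $1=\operatorname{Var}g\le Cv$, which proves (A.5).

By the power inequality for the numerical radius (Pearcy, 1966), (A.5) implies that the transition operator of $G$ satisfies

$$\|P^k\|\le2w^k\quad\text{on functions of mean zero}.\tag{A.6}$$

The $p$-step transition density is bounded. Its restriction to $\{\bar F_G>v\}$ therefore has density at most $C/v$ with respect to the stationary law. By (A.2), the expected remaining mass is at most $Cv^c$. Hence $\beta(k+1)\le C(v^c+w^k/v)$ for all $v\in(0,1)$, and the choice $v=w^{k/2}$ proves (a).

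For (b), both $r-\bar r(x_t)$ and $r-\bar r(x_{t+1})$ have squared norm $\operatorname{Var}r-\operatorname{Var}\bar r$. By (A.5),

$$2(1-w)\operatorname{Var}\bar r\le\|\bar r(x_{t+1})-\bar r(x_t)\|^2\le4\|r-\bar r(x_t)\|^2.\qquad∎$$

We next record a covering bound. On $\{|z|\le e^b\}$, the functions $\log\varphi_\vartheta$, $\log\bar\varphi_\vartheta$, $\sigma_\vartheta$, and $\bar\sigma_\vartheta$ are bounded and Lipschitz in $\vartheta$ with constant $e^{Cb}$. Take $C'$ large. Raise all log-weights of $G$ to at least $-e^{C'b}$, and then round the log-weights and atoms to a grid of mesh $e^{-C'b}$. This changes $\log f_G$ and $u_G$ by at most $e^{-b}$. Consequently,

$$\{(\log f_G,u_G):G\in\mathcal G_1\}\text{ has a uniform }e^{-b}\text{-net of size }e^{Cb}\text{ on }\{|z|\le e^b\}.\tag{A.7}$$

**Lemma A.3.** *Let $(\xi_t)$ be stationary, with negligible absolute regularity coefficient at lag $6b$. Let $\mathcal Q$ be a class of functions whose envelope has $L^2$ norm at most $T^C$. Suppose that $P(\xi_t\notin\mathcal Z)$ is negligible, and that on $\mathcal Z$ the class is bounded by $\lambda$ and has a uniform net of negligible radius and size $e^{Cb}$. Then, for a given set of at most $T$ consecutive indices and outside a negligible event,*

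$$\Big|\sum_t\{q(\xi_t)-Eq\}\Big|\le\lambda\big(\sqrt T\,\|q\|+1\big)\qquad\text{for all }q\in\mathcal Q.$$

*Proof.* Replace $q$ by $q1_{\mathcal Z}$ and then by the nearest element of the net. Outside a negligible event, this changes the sum, the mean, and the norm negligibly. Split the indices into $6b$ residue classes. By the coupling lemma of Berbee (1979), the variables in each class coincide with independent ones outside a negligible event. Apply Bernstein's inequality with failure probability $e^{-b^2}$ to each class and each element of the net, and take a union bound. ∎

### A.4 Localization of the estimators

The first lemma follows the usual argument for Hellinger rates (van de Geer, 2000).

**Lemma A.4.** *Uniformly in $G^*\in\mathcal G_1$, outside a $P_{G^*}$-negligible event,*

$$L_T(G)-L_T(G^*)\le\lambda-cT\rho(G,G^*)^2\qquad\text{for all }G\in\mathcal G_1.$$

*Proof.* Put $r=f_G/f_{G^*}$ and $q_G=\log((1+r)/2)$. Then $\log r\le2q_G$ and $|q_G|\le|\sqrt r-1|$. Since $Er=1$,

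$$Eq_G\le-E\big(\sqrt{(1+r)/2}-1\big)^2\le-\rho(G,G^*)^2/16.$$

Also, $|q_G|\le C+|\log F_{G^*}|$. By (A.2), (A.7), and Lemma A.2, we may apply Lemma A.3 with $\mathcal Z=\{|z|\le e^b,\ F_{G^*}\ge e^{-b}\}$. It gives $\sum_tq_G(z_t)\le-T\rho^2/16+\lambda(\sqrt T\rho+1)$, which implies the claim. ∎

The second lemma uses analyticity in place of nonsingular information, in the spirit of Watanabe (2009).

**Lemma A.5.** *For $G,G^*\in\mathcal G_1$:*

*(a) $\int|F_G-F_{G^*}|\le C\rho(G,G^*)^{1/2}$;*

*(b) $W(G,G_{\theta_0})\le C\big(\int|F_G-F_{\theta_0}|\big)^c$.*

*Proof.* (a) We may assume $\rho=\rho(G,G^*)\le1$. Let $\pi$ and $\pi^*$ be the stationary laws of $x_t$ under $G$ and $G^*$, and let $P$ be the transition kernel of $G$. In the $L^1$ distance, $\pi^*P$ is within $2\rho$ of $\pi^*$, so $\pi^*P^k$ is within $2k\rho$ of $\pi^*$.

For $R\ge1$, we have $d\pi^*/d\pi\le e^{CR^2}$ on $\{|x|\le R\}$. By (A.6), $\pi^*P^k$ is then within $CR^{-2}+2e^{CR^2}w^k$ of $\pi$. Take $k$ to be a large multiple of $R^2$. The distance between $\pi$ and $\pi^*$ is then at most $C(R^2\rho+R^{-2})$, and optimizing over $R$ gives $C\rho^{1/2}$. Passing from $x_t$ to $z_t$ adds at most $2\rho$.

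(b) Enlarge $K$ to a compact semialgebraic set $K'\subset\mathcal R$. Put $\tilde\varphi_\vartheta=e^{-c_n(\tau)}\varphi_\vartheta$ and absorb the normalizing terms into the weights. Each $G\in\mathcal G_1$ is then represented by a point $\omega=(\tilde\alpha_j,\vartheta_j)_{j\le M'}$ of the compact set $D=([0,C]\times K')^{M'}$. By (A.1), the functions

$$\Psi_z(\omega)=\sum_j\tilde\alpha_j\tilde\varphi_{\vartheta_j}(z)-F_{\theta_0}(z),\qquad|z|\le1,$$

are real analytic on a neighborhood of $D$, including across $\tau=0$.

The ring of real analytic germs along a compact semianalytic set is Noetherian (Frisch, 1967). So the common zero set $Z\subset D$ of these functions is already defined by finitely many of them, say $\Psi_{z^{(1)}},\dots,\Psi_{z^{(N)}}$. Mixture densities are analytic in $z$, and finite mixtures of Gaussian and Student's $t$ densities are identifiable (Holzmann, Munk, and Gneiting, 2006, Example 1). Hence every point of $Z$ represents $G_{\theta_0}$.

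The Łojasiewicz inequality states that if $f$ and $g$ are continuous subanalytic functions on a compact set and $f^{-1}(0)\subset g^{-1}(0)$, then $|g|\le C|f|^c$ (Bierstone and Milman, 1988, Theorem 6.4). Since $c_n$ is Lipschitz on $K'$, it yields

$$W(G,G_{\theta_0})\le C\operatorname{dist}(\omega,Z)\le C\max_{i\le N}|\Psi_{z^{(i)}}(\omega)|^c.$$

Finally, $F_G-F_{\theta_0}$ is uniformly Lipschitz near each $z^{(i)}$. Its absolute value there is therefore at most $C(\int|F_G-F_{\theta_0}|)^{1/(n+1)}$. ∎

## Appendix B: Proofs

### B.1 Proof of Theorem 1

We show that the distribution of $LR_T$ is insensitive to local changes in $\theta$. This is the local equivariance criterion of Beran (1997), in a quantitative form that needs no limit. Specifically, we prove that

$$\big|\nabla_\theta E_\theta\psi(LR_T/2)\big|\le T^{1/2-c}\tag{B.1}$$

whenever $|\theta-\theta_0|\le T^{-1/4}$ and $|\psi|,|\psi'|,|\psi''|\le1$.

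Fix such $\theta$ and $\psi$. In Steps 1–3, expectations are taken under $P_\theta$, and all bounds are uniform in $\theta$, $\psi$, and $t$. Define

$$S=\nabla_\theta\log F_\theta,\qquad\bar S=\nabla_\theta\log\bar F_\theta,\qquad s=S-\bar S,\qquad s_t=s(z_t),$$

$$\ell_G=\log(f_G/f_\theta),\qquad\Lambda(G)=E[\ell_G(z_t)S(z_t)].$$

By Lemma A.4, there is a power $\lambda_0$ of $\log T$ such that, outside a negligible event, all global maximizers over $\mathcal G_0$ and $\mathcal G_1$ lie in the compact set

$$\mathcal N=\{G\in\mathcal G_1:\rho(G,G_\theta)^2\le\lambda_0/T\}.$$

**Step 1: the two estimators have nearly the same value of $\Lambda$.** Let $G\in\mathcal N$. Both $\int|F_\theta-F_{\theta_0}|$ and $W(G_\theta,G_{\theta_0})$ are $O(T^{-1/4})$. Lemma A.5 therefore gives $W(G,G_\theta)\le T^{-c}$ and $G\in\mathcal U$.

By Lemma A.1, $|u_G-s|\le\min(CH,T^{-c}e^{CH})$. Bounding the minimum by a weighted geometric mean and using the exponential moment of $H$ yields

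$$\|u_G-s\|\le T^{-c}.\tag{B.2}$$

Put $r=e^{\ell_G}$ and $\kappa=r-1-\ell_G\ge0$. We use the elementary inequalities

$$|\ell_G|\le(2+|\ell_G|)\,|\sqrt r-1|,\qquad\kappa\le2(\sqrt r-1)^2+\ell_G^2.$$

Since $|\ell_G|\le CH$, splitting at $H=b$ gives

$$\|\ell_G\|^2+E\kappa\le\lambda/T.\tag{B.3}$$

As $f_{G^h}$ is a conditional density for each $h$, we have $E[r\mid x_t]=1$ and $E[ru_G\mid x_t]=0$. Hence $Eu_G=-E[(\ell_G+\kappa)u_G]$ and $E[\ell_G\bar S]=-E[\kappa\bar S]$. It follows that

$$Eu_G+\Lambda(G)=-E[\ell_G(u_G-s)]-E[\kappa(u_G+\bar S)].$$

The first term on the right is at most $\lambda T^{-1/2-c}$ in norm, by (B.2) and (B.3). For the second, $\kappa\le r+|\ell_G|$ and Lemma A.1(a)–(b) give $E[\kappa|u_G+\bar S|^3]\le C$. Hölder's inequality then bounds it by $C(E\kappa)^{2/3}\le\lambda T^{-2/3}$. Thus $|Eu_G+\Lambda(G)|\le T^{-1/2-c}$ on $\mathcal N$.

Apply Lemma A.3 to the coordinates of $u_G-s$, $G\in\mathcal N$, with $\mathcal Z=\{H\le b\}$. Since $Es=0$, outside a negligible event,

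$$\sup_{G\in\mathcal N}\Big|\frac1T\sum_tu_G(z_t)-\frac1T\sum_ts_t+\Lambda(G)\Big|\le T^{-1/2-c}.$$

By (A.3), the first sum vanishes at both estimators. Hence, outside a negligible event, all global maximizers satisfy

$$|\Lambda(\hat G_1)-\Lambda(\hat G_0)|\le2T^{-1/2-c}.\tag{B.4}$$

**Step 2: redrawing a block.** Let $Y$ denote the sample, and put

$$A_i(Y)=\max_{G\in\mathcal N\cap\mathcal G_i}\sum_{j=1}^T\ell_G(z_j),\qquad\Delta=A_1(Y)-A_0(Y).$$

Let $\tilde G_i$ be measurable maximizers. Outside a negligible event, they are global maximizers and $\Delta=LR_T/2$.

The score of the sample is $\bar S(x_1)+\sum_ts_t$, and its summands have bounded second moments. Therefore

$$\nabla_\theta E_\theta\psi(LR_T/2)=\sum_{3b<t\le T-3b}E[\psi(\Delta)s_t]+O(b).\tag{B.5}$$

From now on, sums over $t$ have this range.

Obtain $Y^t$ from $Y$ by redrawing the observations $y_j$, $|j-t|\le2b$, from their conditional law given all the others. Use independent randomization for different $t$. Then $(Y,Y^t)$ is an exchangeable pair (Stein, 1986). A superscript $t$ marks quantities computed from $Y^t$. Let

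$$D_t(G)=\sum_{j=t-2b}^{t+2b+p}\{\ell_G(z_j)-\ell_G(z_j^t)\}.$$

By the definition of a maximum,

$$D_t(\tilde G_i^t)\le A_i(Y)-A_i(Y^t)\le D_t(\tilde G_i).\tag{B.6}$$

So the remainder $R_{it}=A_i(Y)-A_i(Y^t)-D_t(\tilde G_i^t)$ is nonnegative. Exchanging $Y$ and $Y^t$ reverses the sign of $D_t$ and swaps the maximizers. Together with (B.6), this gives

$$ER_{it}=ED_t(\tilde G_i),\qquad E(\Delta-\Delta^t)^2\le8\sum_{i=0,1}ED_t(\tilde G_i)^2.\tag{B.7}$$

The first identity is a version of the relation between stability and overfitting in Bousquet and Elisseeff (2002). It lets us control $R_{it}$ without showing that the maximizer moves only a little.

For fixed $G\in\mathcal N$, $D_t(G)$ has mean zero, and $\|D_t(G)\|^2\le\lambda/T$ by (B.3). It is a function of the vector $\xi_t$ of all the $z_j$ and $z_j^t$ in its definition. By the Markov property, $\xi_t$ depends only on the $y_j$ with $|j-t|\le2b+p$ and on the randomization at $t$. Thus $(\xi_t)$ is stationary, and its absolute regularity coefficient at lag $6b$ is negligible.

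Let $\mathcal Z$ be the set on which $H\le b$ for all these $z_j$ and $z_j^t$. There, $|D_t(G)|\le\lambda$, so that also $\|D_t(G)^2\|^2\le\lambda/T$. By (A.7), Lemma A.3 applies to both $D_t(G)$ and $D_t(G)^2$. Their envelopes have moments bounded by powers of $\log T$, so the exceptional events contribute negligibly to expectations. We obtain

$$E\sup_{G\in\mathcal N}\Big|\sum_tD_t(G)\Big|+E\sup_{G\in\mathcal N}\sum_tD_t(G)^2\le\lambda.$$

Combine this with (B.7) and the fact that $|s_t|\le Cb$ outside a negligible event. The result is

$$\sum_tE\big[\{R_{0t}+R_{1t}+(\Delta-\Delta^t)^2\}\,|s_t|\big]\le\lambda.$$

A Taylor expansion of $\psi$ around $\Delta^t$ now gives

$$\sum_tE[\psi(\Delta)s_t]=\sum_tE[\psi(\Delta^t)s_t]+\sum_tE\big[\psi'(\Delta^t)\{D_t(\tilde G_1^t)-D_t(\tilde G_0^t)\}s_t\big]+O(\lambda).\tag{B.8}$$

**Step 3: evaluating the leading terms.** Consider a block of observations and the collection of all observations at distance at least $k$ from it. Their joint law is within $3\beta(k)$ of the product of their laws in total variation. We use this with $k=b-p$. Each integrand below is dominated by a constant times a product of at most two values of $H$. By the Cauchy–Schwarz inequality and Lemma A.2, passing to the product law therefore changes its expectation negligibly.

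The sample $Y^t$ is a function of the $y_j$ with $|j-t|>2b$ and of independent randomization. Since $Es_t=0$, the following expectations are negligible:

- $E[\psi(\Delta^t)s_t]$;
- $E[\psi'(\Delta^t)\,\ell_{\tilde G_i^t}(z_j^t)\,s_t]$ for every $j$;
- $E[\psi'(\Delta^t)\,\ell_{\tilde G_i^t}(z_j)\,s_t]$ for $|j-t|>b$.

For $|j-t|\le b$, we instead separate the pair $(z_j,z_t)$ from $Y^t$. Up to a negligible error, this gives

$$E[\psi'(\Delta^t)D_t(\tilde G_i^t)s_t]=E[\psi'(\Delta^t)\Lambda_b(\tilde G_i^t)],\qquad\Lambda_b(G)=\sum_{|j|\le b}E[\ell_G(z_0)s_j].$$

The terms of $\Lambda_b$ with $j>0$ vanish, because $(s_j)$ is a martingale difference sequence. The score of a marginal distribution is the conditional expectation of the joint score, so

$$S(z_0)=E\Big[\bar S(x_{-b})+\sum_{j=-b}^0s_j\,\Big|\,z_0\Big].$$

Hence $\Lambda(G)-\Lambda_b(G)=E[\ell_G(z_0)\bar S(x_{-b})]$, which is negligible uniformly on $\mathcal N$.

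Equations (B.5) and (B.8) thus reduce to

$$\nabla_\theta E_\theta\psi(LR_T/2)=\sum_tE\big[\psi'(\Delta^t)\{\Lambda(\tilde G_1^t)-\Lambda(\tilde G_0^t)\}\big]+O(\lambda).$$

As $Y^t$ has law $P_\theta$, (B.4) applies to it. This proves (B.1).

**Step 4: conclusion.** Now let the data have law $P_{\theta_0}$. By Lemmas A.4 and A.5, outside a negligible event,

$$\rho(\hat G_0,G_{\theta_0})^2\le\lambda/T\qquad\text{and}\qquad W(\hat G_0,G_{\theta_0})\le T^{-c}.$$

So $\hat G_0$ has exactly one atom near each true regime. The atoms near the Student's $t$ regimes use up the $M_2$ permitted non-Gaussian atoms. Hence $\hat G_0=G_{\hat\theta}$ with $\hat\theta$ close to $\theta_0$. Fatou's lemma and Assumption 1(b) give $\rho(G_\theta,G_{\theta_0})\ge c|\theta-\theta_0|$ near $\theta_0$. Consequently, $|\hat\theta-\theta_0|\le\lambda T^{-1/2}$.

Integrating (B.1) along the segment from $\theta_0$ to $\hat\theta$ shows that

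$$\Big|\int\psi(v/2)\,\{J_T(dv;\hat G_0)-J_T(dv;G_{\theta_0})\}\Big|\le\lambda T^{-c}\max_{k\le2}\sup|\psi^{(k)}|$$

for all twice continuously differentiable $\psi$. Take $v\mapsto\psi(v/2)$ to be a smooth step from one to zero over an interval of length $T^{-\gamma}$, with $\gamma=c/4$. The right side is then at most $\lambda T^{-2\gamma}\le T^{-\gamma}$, wherever the interval lies. This proves (3.1).

For the exact likelihood, (A.2) shows that $\log(\bar F_G/\bar F_{G^*})(x_1)\le Cb$ for all $G$ outside a negligible event. So Lemma A.4 and the localization of the estimators remain valid. By Lemma A.1(c) and Markov's inequality, the exact and conditional statistics then differ by at most $T^{-c}$ with $P_\theta$-probability at least $1-T^{-c}$, uniformly in $|\theta-\theta_0|\le T^{-1/4}$. Hence (3.1) holds with a smaller $\gamma$. ∎

### B.2 Proof of Corollary 1

Write $J$ and $J^*$ for the true and bootstrap distribution functions, and let $e_T=T^{-\gamma}<\varepsilon$. By (3.1),

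$$J(v-2\varepsilon)-e_T\le J^*(v-\varepsilon)\le J(v-)+e_T.$$

Setting $v=LR_T$ gives the stated inequalities. The level bound follows because $P_{\theta_0}(p_T(LR_T)\le a)\le a$ for every $a$.

After randomization, the true distribution function is $\varepsilon^{-1}\int_{v-\varepsilon}^vJ$, which is continuous. By (3.1), it differs uniformly from its bootstrap counterpart by at most $e_T+e_T/\varepsilon$. The last claim follows from the probability integral transform. ∎

### B.3 Proof of Theorem 2 and Corollary 2

For (i), apply Lemma A.4 twice. Under $P_{G_T}$, it gives $LR_T\ge2(cT\rho_T^2-\lambda)$ outside a negligible event. Under any $G\in\mathcal G_0$, it gives $LR_T\le2\lambda$ outside a negligible event, uniformly in $G$. If $C$ is large, the first bound exceeds $2\lambda+\varepsilon$. Then $\hat p_T\le\sup_{G\in\mathcal G_0}P_G(LR_T>2\lambda)$, which is negligible.

For (ii), choose $G_T'\in\mathcal G_0$ with $T\rho(G_T',G_T)^2\to0$, and put $\zeta_t=(f_{G_T'}/f_{G_T})^{1/2}(z_t)-1$. Under $P_{G_T}$, we have $E\sum_t\zeta_t^2\to0$ and $E[\zeta_t\mid x_t]=-\frac12E[\zeta_t^2\mid x_t]$. Hence $\sum_t\log(1+\zeta_t)\to0$ in probability. The ratio of the initial densities tends to one in probability by Lemma A.5(a). So the likelihood ratio of the two sample laws tends to one, and their total variation distance tends to zero. This proves (ii).

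For Corollary 2, each hypothesis preceding the true pair is a compact set that does not contain $G_{\theta_0}$. By Lemma A.5, its $\rho$-distance from $G_{\theta_0}$ is positive. By (i), all these hypotheses are rejected outside a negligible event. Corollary 1 bounds the probability of rejecting the true pair. ∎

### B.4 Proof of Theorem 3

Set $p=0$ and $\bar\varphi_\vartheta=1$, and let the shift of Section A.2 act on all coordinates of $\vartheta$. Section B.1 uses the form of the densities only through (A.3), (A.7), and Lemmas A.1–A.5, so it suffices to verify these.

Equation (A.3) is unchanged, and Lemma A.2 is trivial. Lemma A.3 does not involve the densities. Lemma A.1 follows from (A.4) and condition (ii), which give $|\sigma_\vartheta|\le CH$, $e^{-H}\le F_G\le e^H$, and bounded moments of $H$ under every $G$. The proofs of (A.7) and Lemma A.4 apply on the set $\{H\le b\}$, with envelope $CH$.

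Lemma A.5(a) holds because $\int|F_G-F_{G^*}|\le2\rho(G,G^*)$. In Lemma A.5(b), take $K'=K$ and $\tilde\varphi_\vartheta=\varphi_\vartheta$, let $z$ range over the sample space, and use conditions (i) and (iii). The final step of that proof is immediate for a countable sample space, and follows from joint continuous differentiability otherwise. ∎

### B.5 Proof of Proposition 1

Suppose that $v's=0$ almost surely at $\theta_0$. Lemma A.2(b), applied to $r=v'S$, shows that $v'\nabla_\theta F_\theta$ vanishes identically.

The contribution of a Gaussian regime to this derivative has the form $\Pi_me^{-Q_m/2}$, where $\Pi_m$ is a polynomial of degree at most two. The contribution of a Student's $t$ regime has the form

$$q_m^{-(\nu_m+n)/2-1}\,(\Pi_m+k_mq_m\log q_m),\qquad q_m=\nu_m-2+Q_m,$$

where $k_m$ is a nonzero multiple of the derivative of $\nu_m$ in the direction $v$.

By hypothesis, the $q_m$ are pairwise nonproportional. On a generic real line, they therefore have distinct simple nonreal zeros. Continue the identity analytically toward a zero of $q_m$. All other contributions stay bounded, so $\Pi_m+k_mq_m\log q_m$ must vanish there to an order greater than two. This forces $k_m=0$ and $\Pi_m=0$ on the line.

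The remaining Gaussian contributions vanish separately as well, since exponentials of polynomials with nonconstant differences are linearly independent over the polynomials. As the line was generic, the derivative of each $\alpha_m\varphi_{\vartheta_m}$ is zero. Integrating it against polynomials of degree at most two shows that the derivatives of $\alpha_m$, $\mu_m$, and $\Sigma_m$ are zero. Together with $k_m=0$, this gives $v=0$. ∎

### B.6 Proof of Proposition 2

We follow the argument of Hartigan (1985) and Fukumizu (2003). Put

$$r_j=\varphi_{\vartheta_j}/F_{\theta_0},\qquad\bar r_j=\bar\varphi_{\vartheta_j}/\bar F_{\theta_0},\qquad g_j=r_j-\bar r_j.$$

Then $g_j(z_t)$ is a martingale difference sequence with $E|g_j|\le2$, and $\|g_j\|\to\infty$ by Lemma A.2(b). So $g_j/\|g_j\|$ tends to zero weakly in $L^2$. Passing to a subsequence, we may assume that all pairwise correlations are at most $1/2$.

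Add mass $\alpha=(\sqrt T\|g_j\|)^{-1}$ to $G_{\theta_0}$ at $\vartheta_j$ and renormalize. Since $\|r_j\|^2-\|\bar r_j\|^2=\|g_j\|^2$, the ergodic theorem shows that $L_T$ changes by

$$\sum_t\log\frac{1+\alpha r_j(z_t)}{1+\alpha\bar r_j(x_t)}=\frac{\sum_tg_j(z_t)}{\sqrt T\,\|g_j\|}-\frac12+o_p(1).$$

For $j\le N$, the leading terms converge jointly to standard Gaussian variables with correlations at most $1/2$. By Slepian's inequality, the maximum of these variables tends to infinity in probability as $N\to\infty$. Hence $L_T(\hat G_1)-L_T(G_{\theta_0})\to\infty$ in probability.

On the other hand, $\hat\theta$ is consistent, the score is $O_p(\sqrt T)$, and the Hessian of $\log f_\theta$ is dominated by $CH^2$. Since $\mathcal I$ is positive definite, a second-order expansion gives $L_T(\hat G_0)-L_T(G_{\theta_0})=O_p(1)$. Therefore $LR_T\to\infty$ in probability. ∎
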